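# Weak Influences Do Not Make Multiagent Planning Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-optimistic upper bounds certify policies for large factored Dec-POMDPs by solving small sub-problems. One expects these certificates to become exact as the sub-problems grow, provided that the influences between them are weak. We show that this is false, and we determine up to constant factors what can be guaranteed instead.

Let $\delta$ bound the probability that a state factor is affected by its neighbors in one stage. Let $\alpha\ge\delta$ bound the probability that it is affected by anything except its own agents' actions. For every $\delta>0$, it is NEXP-hard to distinguish optimal cost zero from cost $\Omega(\alpha)$ per site and stage, even on a line of identical sites of constant size. Influence optimism attains error $O(\alpha)$ on all planar networks of bounded degree. The best attainable error there is thus $\Theta(\alpha)$, however small $\delta$ is. On general networks of bounded degree it is $\Theta(\alpha+\sqrt\delta)$, unless P = NP. Hardness of approximation persists when every transition law is arbitrarily close to one fixed distribution.

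## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations. Solving them is NEXP-complete [3], even approximately [17], so methods for large teams rely on interactions being local and weak. Oliehoek, Spaan and Witwicki [15] showed how locality can provide quality guarantees. They cut a problem into sub-problems, grant each one the most favorable outside influence, and add up the resulting values. Their experiments led them to propose *influence strength* as a quantity that governs approximability, and they left the precise relation open.

That relation matters for three reasons. 1) It tells us whether solving larger sub-problems will eventually close the gap to the optimum. 2) It tells us whether a different kind of bound could do substantially better. 3) Weak interaction gives locality in networked MDPs with memoryless policies [16, 4], and one would like to know whether this survives partial observability and memory.

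We determine the worst-case relation in terms of two numbers that can be read off the model: the influence strength $\delta$ and the *persistence* $\alpha$. Errors are measured per site and stage.

| Networks of bounded degree | Error of influence optimism | Lower bound for polynomial-time methods |
|---|---|---|
| Lines, trees, planar graphs | $O(\alpha)$ | $\Omega(\alpha)$ for every $\delta>0$, unconditionally |
| All graphs | $\alpha+2\sqrt\delta$ | $\Omega(\alpha+\sqrt\delta)$, unless P = NP |

Influence optimism is therefore optimal up to a constant factor, but weak influences do not make its error small. At $\delta=0$ the bound is exact. For $\alpha=1/2$ and any $\delta>0$, its error can exceed an absolute constant, even with sub-problems that contain a fixed fraction of the network.

We also treat networks in which each factor is redrawn from a fixed distribution with probability $1-2\delta$, whatever the states and actions are. These lie arbitrarily deep in the Dobrushin regime. Even there, changing the initial state of one site can change the optimal value by $\Omega(\delta^2)$ per site and stage. Approximation to that accuracy is again NEXP-hard.

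The lower bounds use an alarm that is stored only in the correlation between agents' observations. No agent can see it. The agents can erase it blindly, but each attempt may set it off again.

Section 2 gives the model and Section 3 defines the bounds and the two parameters. Section 4 proves the guarantees. Section 5 constructs the alarm, and Section 6 derives the lower bounds. Section 7 discusses related work and Section 8 concludes.

## 2 Background

We consider factored Dec-POMDPs whose factors and agents are grouped into sites.

**Definition 1.** A *network* consists of a graph of maximum degree $\Delta\ge1$ on sites $1,\dots,n$, an initial state, a horizon $h$, and the following for each site $i$:

- A state factor $x_i$ and a team of agents with joint action $a_i$. Both range over finite sets.
- A transition table $T_i(x_i'\mid x_i,a_i,u_i)$. The *influence sources* $u_i$ are the states and actions of the neighboring sites. Next-stage factors are drawn independently.
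- For each agent, an observation that is a fixed function of $x_i$.
- A reward $R_i(x_i,a_i)\in[-1,0]$.

Noisy sensors are covered by including their readings in $x_i$. The *local size* is the largest number of values of any $x_i$ or $a_i$.

An agent's policy maps its observations at stages $1,\dots,t$ to its action at stage $t\ge0$. Randomization does not raise the optimum, so all policies are deterministic. The value of a joint policy is

$$V(\pi)=\mathbf E\Big[\sum_{t=0}^{h-1}\sum_i R_i(x_i^t,a_i^t)\Big],$$

and $V^*=\max_\pi V(\pi)$. An upper bound $\hat V\ge V^*$ has *error* $(\hat V-V^*)/(nh)$.

## 3 Sub-Problems and Influence Strength

### 3.1 Influence-Optimistic Bounds

A *sub-problem* is a set $c$ of sites. A *selector* for $c$ chooses, at each stage, the states and actions of the outside neighbors of $c$. It may use the whole history of $c$.

**Definition 2.** The *influence-optimistic (IO) value* $\hat V_c$ is the largest expected reward of the sites in $c$, over their joint policies and over selectors. For a partition $\mathcal C$ of the sites, $\hat V^{IO}=\sum_{c\in\mathcal C}\hat V_c$.

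For a fixed joint policy, the selector faces an MDP whose state is the local state together with the joint observation history. Its Bellman backup is the optimistic back-projection of [15]. Thus $\hat V_c$ is the IO-Q-Dec-POMDP bound, the smallest of the three bounds proposed there. Theorem 3 of [15] gives $\hat V^{IO}\ge V^*$.

### 3.2 Measuring Influence

The informal description in [15] refers to how much the influence sources change transition probabilities, and to the effect of that change on local values. We formalize the first part and ask what it implies about the second.

**Definition 3.** A network has *influence strength at most $\delta$* if there are kernels $T_i^0$ such that, for all arguments,

$$T_i(\cdot\mid x_i,a_i,u_i)\ge(1-\delta)\,T_i^0(\cdot\mid x_i,a_i).$$

It has *persistence at most $\alpha$* if there are kernels $\nu_i$ such that, for all arguments,

$$T_i(\cdot\mid x_i,a_i,u_i)\ge(1-\alpha)\,\nu_i(\cdot\mid a_i).$$

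An *$(\alpha,\delta)$-network* satisfies both conditions.

The second parameter is included because a factor that never forgets could retain one rare influence forever. Persistence at most $\alpha$ implies influence strength at most $\alpha$. We therefore take rational parameters with $0<\delta\le\alpha\le1$ throughout.

## 4 Attainable Guarantees

The positive results follow from restarting the sub-problems periodically. Split the horizon into *epochs* of $\ell$ stages, the last possibly shorter. For each sub-problem and epoch, maximize the expected reward during the epoch over the joint policy, the selector and the starting state. In the first epoch, keep the true starting state.

Let $U$ be the sum of all these maxima. Let $\pi$ be the joint policy that runs the maximizing local policies in each epoch. It uses only observations made after the first stage of the current epoch.

**Theorem 1.** *In every $(\alpha,\delta)$-network, $V(\pi)\le V^*\le\hat V^{IO}\le U$. Moreover:*

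*(a) For the partition into single sites and $\ell=\lceil\delta^{-1/2}\rceil$,*
$$U-V(\pi)\le(\alpha+2\sqrt\delta)\,nh.$$

*(b) Let $\ell=\lceil1/(\Delta\alpha)\rceil$, and suppose that at most $\beta n$ sites lie within distance $\ell$ of another sub-problem. Then*
$$U-V(\pi)\le\big((\Delta+3)\alpha+\beta\big)\,nh.$$

*Proof.* Condition the process defining $\hat V_c$ on its history through the first state of an epoch. What remains is a starting state, a decentralized policy and a selector. Its reward in that epoch is at most the corresponding maximum, so $\hat V^{IO}\le U$.

Fix a sub-problem $c$ and an epoch, and number its stages from 0. Couple the maximizing process with the real process under $\pi$, using a maximal coupling at each site of $c$ and each stage. Call site $i$ *spoiled at $t$* if its two state sequences differ somewhere in stages $1,\dots,t$. Let $p_t(i)$ be the probability of this event. An unspoiled site takes the same actions in both processes.

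The actions at stage 0 agree, so persistence gives $p_1(i)\le\alpha$. Later, an unspoiled site becomes spoiled with conditional probability at most $\delta$. This probability is zero if all its neighbors are unspoiled sites of $c$. Induction gives

$$p_t(i)\le\alpha+\delta(t-1)\quad\text{for all } i\in c,$$

and

$$p_t(i)\le\alpha(1+\Delta\delta)^{t-1}\quad\text{if $i$ is at distance at least $t$ from every site outside $c$.}$$

At stage $t\ge1$, the expected rewards of site $i$ in the two processes differ by at most $p_t(i)$. In case (a) this is at most $\alpha+\sqrt\delta$. In case (b) it is at most $e\alpha<3\alpha$, except at $\beta n$ sites.

At stage 0 the rewards differ by at most 1 per site, and they agree in the first epoch. These stages contribute at most $nh/\ell$ in total. Adding the contributions proves both bounds. ∎

For fixed parameters, local size and sub-problem size, each maximum is over a set of bounded size. Thus $U$ and $\pi$ can be computed in polynomial time.

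**Corollary 1.** *On planar $(\alpha,\delta)$-networks of maximum degree $\Delta$, sub-problems of size depending only on $\alpha$ and $\Delta$ give $U-V(\pi)\le(\Delta+4)\alpha\,nh$.*

*Proof.* In a planar graph one can find, in polynomial time, at most $\varepsilon n$ vertices whose removal leaves components of size $O(\varepsilon^{-2})$ [13]. Take these components and the individual removed vertices as sub-problems. A site within distance $\ell$ of another sub-problem is within distance $\ell$ of a removed vertex. Hence $\beta\le\varepsilon(\Delta+1)^\ell$, and we choose $\varepsilon=\alpha(\Delta+1)^{-\ell}$. ∎

## 5 Alarm Lines

This section contains the main construction. The network is a line of identical sites, each with six agents. A *worker* and a *prover* carry out a computation, and four *witnesses* carry the alarm. Throughout, put

$$p=\delta/3,\qquad b=\lceil3/p\rceil.$$

### 5.1 Interactive Automata

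An *interactive automaton* is a row of $n$ cells holding symbols from a finite alphabet $\Gamma$. In each round, every cell computes a new symbol by a fixed rule. The rule uses the cell's symbol, its neighbors' symbols, a fresh random bit, and a bit supplied by the cell's own prover. The prover is then shown an output letter determined by the new symbol. Each prover's bit depends only on the letters it has been shown.

The alphabet contains the symbols *blank* and *reject*. A blank cell whose existing neighbors are blank stays blank. We use MIP = NEXP [2, 9] in the following form.

**Lemma 1.** *For every language $L$ in NEXP there are an interactive automaton and a polynomial $q=q(|w|)\ge|w|$ with the following properties. Start $n\ge q$ cells from an encoding of $w$ followed by blanks.*

- *If $w\in L$, some provers ensure that reject never appears.*
- *If $w\notin L$, then for all provers, with probability at least $1/2$, reject appears in the first $q$ cells within $q$ rounds.*

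*Proof.* See Appendix A. ∎

Fix this automaton for one NEXP-complete language.

### 5.2 The Sites

A *node* is a pair $(i,t)$ of a site and a stage. The construction has two further parameters, a recording probability $\rho$ and a window length $W$.

**Actions.** The prover plays a bit. The worker plays a triple in $\mathbb Z_3\times\Gamma\times\Gamma$, read as a round counter, a current symbol and a previous symbol. The witnesses form two *pairs*, and each witness plays a string in $\{0,1\}^W$. A pair is *split* at a node if its two strings differ. A node is split if either pair is.

**Transitions.** At each node $(i,t)$ with $t\ge1$, nature tosses four independent coins:

| Coin | Message | Link | Echo | Record |
|---|---|---|---|---|
| Probability of being on | $p$ | $p$ | $\alpha/3$ | $\rho$ |

The state $x_i^t$ has three parts.

1. *A message.* If the message coin is on, it contains a fresh random bit and the stage-$(t-1)$ actions of prover $i$ and of workers $i-1,i,i+1$, where these exist. Otherwise it is empty.
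2. *A record.* It equals $a_i^{t-1}$ if the record coin is on, and is otherwise empty.
3. *Two bits for each pair $\lambda\in\{1,2\}$.* The bit $y^t_{i,\lambda}$ is fresh and uniform, and $z^t_{i,\lambda}=y^t_{i,\lambda}\oplus f_i^t$.

We set $f_i^t=1$, and say that the node is *hit*, exactly when at least one of the following holds:

- the record coin is on and $(i,t-1)$ is split;
- the echo coin is on and $(i,t-1)$ is flagged;
- the link coin is on, $i>1$, and $(i-1,t-1)$ is flagged.

Flags are defined with the rewards below.

**Observations.** One witness of pair $\lambda$ sees only $y_{i,\lambda}$, and the other sees only $z_{i,\lambda}$. The worker sees only the message.

A message *calls for an advance* if it shows the worker's own counter as $k$ and every neighboring counter as $k$ or $k+1$, modulo 3. It then supplies the automaton's rule with its inputs: the worker's current symbol, the two bits, and one symbol from each neighbor. That symbol is the neighbor's current one if its counter is $k$, and its previous one otherwise. The prover sees the output letter of the resulting symbol. When there is no advance, it sees a null observation.

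**Prescribed actions.** A witness should drop the oldest bit of its previous string and append its observation. A worker should repeat its previous triple, unless the message calls for an advance. In that case it should play $k+1$, the new symbol and its former current symbol.

A witness or worker *lies* if it does anything else. Lies are legal actions. Whether an agent lies is determined by its own observation history.

**Rewards.** A node is *flagged* if it is split, if the worker's current symbol is reject, or if some agent lies and the record is nonempty. This is a function of $(x_i^t,a_i^t)$. The reward is $-1$ at flagged nodes and $0$ elsewhere.

**Initial state.** Given starting symbols $\gamma_1,\dots,\gamma_n$, all bits are zero and all messages are empty. The record of site $i$ holds zero strings, a zero prover bit and the triple $(0,\gamma_i,\gamma_i)$. It counts as the action of stage $-1$, and record coins at stage 0 count as on.

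When the message and link coins are off, the new state does not depend on the neighbors. When the echo coin is off too, its law depends only on the site's own action. Hence this is an $(\alpha,\delta)$-network. We use two versions.

- **Version I:** $\rho=1$ and $W=1$, with any horizon $h\ge6bn$. The local size is an absolute constant.
- **Version II:** $\alpha=\rho=\delta<1/2$ and $W=6b$, with $h=6bn$. The local size depends only on $\delta$. With probability at least $1-2\delta$ all four coins are off, so for a single distribution $\nu$,

$$T_i(\cdot\mid x_i,a_i,u_i)\ge(1-2\delta)\,\nu\qquad\text{for all }x_i,a_i,u_i.\tag{1}$$

### 5.3 The Alarm Cannot Be Contained

Fix any joint policy. Let $\omega$ denote the message coins and the random bits in the messages. All actions of workers and provers are functions of $\omega$. A *fault* is a node where the worker lies or has current symbol reject, so faults are functions of $\omega$ too.

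There are four witness *roles*, two in each pair. The observations of a role are those of the corresponding witnesses at all sites and all stages $t\ge1$.

**Lemma 2.** *Choose one role from each pair. The observations of these two roles are independent uniform bits, and they are jointly independent of $\omega$ and all coins.*

*Proof.* Condition on $\omega$, all coins and all witness bits before stage $t$. This determines every $f_i^t$. Each chosen observation at stage $t$ is $y^t_{i,\lambda}$ or $y^t_{i,\lambda}\oplus f_i^t$, and different chosen observations use different fresh bits. They are therefore conditionally independent and uniform. Apply this at successive stages. ∎

A *route* is a sequence of nodes $v_t=(i_t,t)$, for $s\le t\le t'$, with $i_{t+1}\in\{i_t,i_t+1\}$. Whenever it moves to the next site, the link coin of the node it enters must be on. In Version II, it may contain at most $W$ nodes of any one site. The set of routes depends only on the link coins.

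Routes carry the alarm in the following sense.

> **(P)** If $v_t$ is hit, and no witness of pair $\lambda$ lies at any of $v_t,\dots,v_{t'}$, then $v_{t'}$ is split.

Indeed, a hit splits a pair that does not lie. In Version I, a split causes another hit at the same site one stage later. In Version II, the differing bits remain in the strings for $W$ stages. In both cases the pair stays split as long as the route stays at that site. If the route moves on, the link coin causes a hit at the next site.

The witnesses may lie in any pattern, and so may interrupt every route. The next lemma shows that this cannot make the end of a route safe.

**Lemma 3.** *Condition on $\omega$ and the link coins. The last node of any route that starts at a fault is flagged with probability at least $\rho\alpha/24$.*

*Proof.* Let the route be $v_s,\dots,v_{t'}$. For a role $r$, let $L_r(t)$ be the event that a witness in role $r$ lies at one of $v_t,\dots,v_{t'}$. In particular, $L_r(t'+1)$ is empty. Let $t^*$ be the least $t\ge s+1$ such that

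$$\Pr(L_r(t))\le\tfrac14\qquad\text{for all four roles }r.$$

Under our conditioning, $t^*$ is deterministic. We define a role $r$ and a random time $\tau$ as follows.

- If $t^*=s+1$, take any role $r$ and put $\tau=s$.
- Otherwise, take $r$ with $\Pr(L_r(t^*-1))>1/4$. Let $\tau$ be the first $t\ge t^*-1$ at which the witness in role $r$ lies at $v_t$, and put $\tau=\infty$ if there is none.

In both cases $\tau\ge t^*-1$ and $\Pr(\tau<\infty)\ge1/4$. Also, $\tau$ depends only on the observations of role $r$.

Let $E$ be the event that $\tau<\infty$, the record coin at $v_\tau$ is on, and the echo coin at $(i_\tau,\tau+1)$ is on. We regard coins as defined beyond the horizon too. By Lemma 2,

$$\Pr(E)\ge\frac14\cdot\rho\cdot\frac\alpha3 .$$

Let $r'$ and $r''$ be the roles of the pair that does not contain $r$. Lemma 2 for $r$ and $r'$ shows that $L_{r'}(t^*)$ is independent of $E$. The same holds for $r''$. A union bound gives

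$$\Pr\big(E\setminus(L_{r'}(t^*)\cup L_{r''}(t^*))\big)\ge\tfrac12\Pr(E)\ge\frac{\rho\alpha}{24}.$$

On this event $v_\tau$ is flagged, so we are done if $\tau=t'$. Otherwise $v_{\tau+1}$ is hit, through the echo coin if the route stays and through the link coin if it moves. Since $\tau+1\ge t^*$, the pair $\{r',r''\}$ does not lie on the rest of the route. By (P), the last node is split and hence flagged. ∎

The second pair is what makes the proof work. It carries the alarm using observations that are independent of the liar's.

### 5.4 The Cost of a Fault

Let $n$ be even. Call a node $(j,s)$ *early* if $j\le n/2$ and $s\le2bn$.

**Lemma 4.** *From any fixed early node, the expected number of nodes before the horizon that routes can reach is at least $nh/8$ in Version I. In Version II it is at least $c_0nh$, for an absolute constant $c_0>0$.*

*Proof.* In Version I, consider the route that moves whenever it can. Each move takes a geometric time with mean $1/p\le b/3$. By Markov's inequality, the route reaches site $n$ within $2bn$ stages with probability at least $5/6$. In that case every node $(i,t)$ with $i>n/2$ and $4bn\le t<h$ is reachable. There are at least $nh/6$ such nodes, and $5/36>1/8$. Version II is treated in Appendix A. ∎

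Define

$$g=\frac{\alpha}{192}\ \text{ in Version I},\qquad g=\frac{c_0\delta^2}{24}\ \text{ in Version II}.$$

**Corollary 2.** *If an early fault occurs with probability at least $\theta$ under $\pi$, then $V(\pi)\le-\theta g\,nh$.*

*Proof.* Condition on an $\omega$ that has an early fault, and fix one such fault. The link coins are independent of $\omega$, so Lemma 4 applies. Given the link coins, Lemma 3 shows that each reachable node has expected reward at most $-\rho\alpha/24$. All other rewards are nonpositive. ∎

## 6 Limits on Quality Guarantees

### 6.1 Influence-Optimistic Bounds

We first show that larger sub-problems need not close the gap.

**Theorem 2.** *In either version, the line that starts with all symbols blank has $V^*=0$. If the starting symbol of site 1 is changed to reject, then*

$$V^*\le-g\,nh,\qquad\text{while}\qquad\hat V^{IO}\ge-Kh$$

*for every partition into sub-problems of at most $K$ sites.*

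*Proof.* If all symbols are blank and nobody lies, no node is ever hit or flagged. After the change, $(1,0)$ is a fault under every policy, because its worker either shows reject or lies. Corollary 2 gives the bound on $V^*$.

Consider a sub-problem that does not contain site 1. Let its witnesses and workers play their prescribed actions. Let the selector always supply the blank initial state and its prescribed action. These sources are unflagged and contain only blanks, so no node of the sub-problem is flagged. Its IO value is 0. The sub-problem containing site 1 has value at least $-Kh$. ∎

The error is thus at least $g/2$ for all $K\le gn/2$. For every policy, the approximation factor that the bound certifies is at least $gn/K$. Both statements also hold for the two looser bounds of [15].

### 6.2 Computational Complexity

The same obstacle applies to every efficient method.

**Theorem 3.** *Fix the parameters and either version. Given an initial state of the line, with $h=6bn$, it is NEXP-hard to distinguish*

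$$V^*=0\qquad\text{from}\qquad V^*\le-\tfrac g4\,nh.$$

*Consequently, no polynomial-time algorithm computes upper bounds whose error is always below $g/4$.*

We need one fact about the workers, proved in Appendix A.

**Lemma 5.** *Suppose that no worker lies.*

1. *Given the message coins, the workers' successive symbols are distributed as in a run of the automaton against some provers.*
2. *Any provers for the automaton can be implemented by the prover agents.*
3. *With probability at least $1-nqe^{-3q}$ over the message coins, every worker completes $q$ rounds by stage $bq^2$.*

*Proof of Theorem 3.* Given $w$, take $q$ from Lemma 1 and put $n=2(q+bq^2)$. Use the automaton's starting symbols for $w$. This reduction takes polynomial time. We may assume that $w$ is long enough that $nqe^{-3q}\le1/4$.

Suppose $w\in L$. Let the witnesses and workers play their prescribed actions, and implement the provers from Lemma 1. Reject never appears. By induction on the stage, no node is hit or flagged, so $V^*=0$.

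Suppose $w\notin L$, and fix any joint policy. Define a *shadow run* with the same $\omega$ and the same prover policies, but with workers that never lie. By Lemmas 1 and 5, with probability at least $1/4$ it shows reject at some node $(i,t)$ with $i\le q$ and $t\le bq^2$. Every such node is early.

On that event the real run has an early fault. If a worker lies at an early node, this is immediate. Otherwise, the workers and provers act identically in both runs at all nodes with $i+t\le n/2$. This follows by induction on $t$, because such nodes are early and a message depends only on the previous actions at distance at most one. In particular, the real run shows the same reject.

Corollary 2 with $\theta=1/4$ now gives $V^*\le-gnh/4$. An upper bound with error below $g/4$ would be negative exactly when $w\notin L$. It cannot be computed in polynomial time, since P $\ne$ NEXP by the time hierarchy theorem. ∎

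In Version I the gap is $\alpha/768$ and does not depend on $\delta$. In Version II the dynamics satisfy (1). Since one case has value zero, both versions also rule out every multiplicative approximation factor.

### 6.3 General Interaction Graphs

Influence strength does affect the attainable error when the graph cannot be cut into small pieces.

**Theorem 4.** *There is an absolute constant $c_1>0$ with the following property. For every $\delta$, it is NP-hard to distinguish $V^*=0$ from $V^*\le-c_1\sqrt\delta\,nh$ in $(\delta,\delta)$-networks. Their degree and local size can be bounded by absolute constants.*

*Proof.* We use the PCP theorem in the following form [7]. For some constants $d$ and $\varepsilon_0>0$ and some finite alphabet, consider graphs of maximum degree $d$ with a constraint on each edge. Call a vertex *unhappy* if a constraint at it is violated. It is NP-hard to distinguish satisfiable instances from those in which every labeling has at least $\varepsilon_0n$ unhappy vertices.

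Turn each vertex into a site with one *labeler* and two witnesses. The labeler observes nothing and plays a label. The state is a pair of bits $(y,z)$, initially zero. Each witness sees one of them and plays a bit, and it lies if it does not play the bit it sees. The reward is $-1$ if a witness lies or the two witnesses' actions differ, and $0$ otherwise.

The next $y$ is uniform and the next $z$ is $y\oplus f$. Here $f=1$ if the witnesses' actions differed, or if the vertex was unhappy and a fresh coin of probability $\delta$ is on. This is a $(\delta,\delta)$-network. Put $m=\lfloor\delta^{-1/2}\rfloor$ and $h=2m+1$.

A satisfiable instance has $V^*=0$. In the other case, fix a policy. The labelers play a fixed sequence of labelings. Let $k_i$ count the stages among $0,\dots,m-1$ at which vertex $i$ is unhappy, so that $\sum_ik_i\ge\varepsilon_0nm$.

We claim that site $i$ has expected cost at least $\delta mk_i/4$. If one of its witnesses lies with probability above $1/4$, this follows from $\delta mk_i\le1$.

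Otherwise, let $E$ be the event that a coin is on after one of the $k_i$ unhappy stages. Then $\Pr(E)=1-(1-\delta)^{k_i}\ge\delta k_i/2$. As in Lemma 2, each witness's observations are independent of the coins. So with probability at least $\delta k_i/4$, the event $E$ occurs and neither witness lies. Their actions then differ throughout the last $m$ stages, which proves the claim.

Since $h\le3m$ and $m\ge\delta^{-1/2}/2$, the total cost is at least

$$\frac{\varepsilon_0\,n\,\delta m^2}{4}\ge\frac{\varepsilon_0}{24}\sqrt\delta\,nh.\qquad∎$$

Combining Theorems 1, 3 and 4 with Corollary 1 gives the table in the introduction.

**Corollary 3.** *Fix sufficiently large bounds on degree and local size. The least worst-case error of polynomial-time upper bounds for $(\alpha,\delta)$-networks is $\Theta(\alpha)$ on lines, on trees and on planar graphs. On all graphs it is $\Theta(\alpha+\sqrt\delta)$, unless P = NP. Influence optimism attains both orders.*

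## 7 Related Work

**Weak Coupling.** Witwicki and Durfee [19] bound the cost of optimal planning through structural measures of coupling. The IO bounds and the proposal of influence strength are from [15]. Congeduti, Mey and Oliehoek [6] bound the loss from planning with an approximate influence. Their bound concerns one best response and grows quadratically with the horizon. Ours concern the team optimum, are linear in the horizon, and come with matching lower bounds.

**Locality in Networked MDPs.** Qu, Lin, Wierman and Li [16] prove exponential decay of value dependence under a Dobrushin condition, and Chakraborty et al. [4] develop this approach further. Under (1), every Dobrushin coefficient is at most $2\delta$, including the one for a site's own action. There is no conflict with Theorem 2, since those results evaluate memoryless policies with observed local states. Our result shows that the decay does not extend to optimal values of Dec-POMDPs.

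**Forgetting Under Partial Observability.** Filter stability yields near-optimal finite-memory policies for POMDPs [12]. A Doeblin-type condition makes hidden stochastic games approximable [5]. In the other direction, Kaijser [11] and Rebeschini and van Handel [18] show that a filter can retain information that the underlying process forgets. These examples are the closest in spirit to ours. They concern inference without control, whereas Lemma 3 must withstand agents who try to erase the information.

**Complexity of Dec-POMDPs.** NEXP-hardness is known for exact solution [3], for approximation [17], and for several restricted interaction structures [1]. Those results do not require weak transition influences. We know of no earlier hardness of approximation per site and stage on a line under a condition such as (1).

**Borrowed Techniques.** The workers use Nakamura's method for simulating a synchronous automaton asynchronously [14]. Storing a bit as the parity of two shares is standard secret sharing. An alarm that is set off by tampering resembles the self-destructing circuits of Ishai, Prabhakaran, Sahai and Wagner [10]. The restart and coupling arguments of Section 4 are standard. The new ingredients are the two-pair alarm and its analysis in Lemma 3.

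## 8 Conclusions

We determined how the attainable quality guarantees depend on influence strength and persistence. On lines and planar networks, the error is of the order of the persistence as soon as any influence is present. On general networks, the square root of the influence strength is added. In both settings influence optimism is within a constant factor of the best polynomial-time method. Even nearly independent dynamics do not make the optimal value local.

These are worst-case statements, and they are consistent with the good bounds reported on benchmarks in [15]. The constants are not optimized, and the guarantees of Section 4 are informative only for small $\alpha$. We do not know whether the order $\delta^2$ in Version II is the right one under (1).

The construction also uses several agents per site, and it relies on false alarms having probability zero. It therefore does not address conditions that bound ratios of transition probabilities. It does show that any theorem with vanishing error needs an assumption beyond closeness in total variation.

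## Appendix A: Proofs

**Proof of Lemma 1.** Every language in NEXP has a two-prover, one-round proof system with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$ [9]. Pad the questions and answers to lengths that depend only on $|w|$.

Implement the verifier on a one-tape probabilistic Turing machine that exchanges bits with the two provers at cells 1 and 2. With polynomial overhead, a clock makes all exchanges occur at times that depend only on $|w|$. The machine writes reject if the verifier rejects.

Encode the tape and head as a cellular automaton. The output letters at cells 1 and 2 carry the question bits at the scheduled times, and all other output letters equal one fixed letter. Prover bits are ignored except when an answer is read. Each of the two provers then learns only its own question, so completeness and soundness are preserved. Take $q$ to bound the time and space used. ∎

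**Proof of Lemma 4, Version II.** Let the early node be $(j,s)$. Divide the stages from $s$ onward into slots $0,1,\dots$ of length $2b$. Let the vertex $(d,k)$ stand for site $j+d$ during slot $k$. Define bonds as follows.

- The bond $(d,k)\to(d+1,k+1)$ is open if site $j+d+1$ has a link coin on in the first half of slot $k+1$.
- The bond $(d,k)\to(d+1,k+2)$ is open if that site has a link coin on in the second half of slot $k+2$.

Distinct bonds use disjoint sets of coins. Each is open with probability $1-(1-p)^b\ge1-e^{-3}>0.95$. This is oriented bond percolation on the square lattice.

Let $N_d$ count the vertices of level $d$ reached from $(0,0)$. At bond probability $0.95$ the process is supercritical. It survives with positive probability, and on survival $N_d/d$ converges almost surely to a positive constant [8]. Fatou's lemma and monotonicity therefore give $\mathbf E N_d\ge c'd$ for all $d\ge1$, with an absolute constant $c'>0$.

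An open path to $(d,k)$ gives a route that enters site $j+d$ during slot $k$ and spends at most $6b=W$ stages at each earlier site. It can be extended to any of the $2b$ nodes of that site in slot $k+1$. For $d\le n/2$ we have $j+d\le n$ and $k\le n$. These nodes thus occur before stage $s+2b(n+2)\le6bn=h$. The expected number of reachable nodes is at least

$$2b\sum_{d=1}^{n/2}c'd\ \ge\ \frac{c'bn^2}{4}\ =\ \frac{c'}{24}\,nh.\qquad∎$$

**Proof of Lemma 5.** By induction on the stage, the numbers of rounds completed by adjacent workers differ by at most one. The counters modulo 3 therefore identify whether a neighbor is behind, level or ahead. A worker in round $k$ advances only when no neighbor is behind, and it then uses exactly their round-$k$ symbols.

The stages at which advances occur depend only on the message coins. Given these coins, the random bits used in advances are independent and uniform. The prover bit used in a worker's $k$-th advance is a function of that prover's first $k-1$ output letters. This proves item 1.

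For item 2, each prover agent counts the advances it has seen. It keeps playing the bit that its automaton strategy assigns to the next round.

For item 3, divide stages $1,\dots,bq^2$ into $q$ periods of length $bq$. Except with probability at most $nq(1-p)^{bq}\le nqe^{-3q}$, every site receives a message in every period. A worker whose round number is minimal at the start of a period advances at its first message in that period. The minimum round number therefore increases in each of the $q$ periods. ∎
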